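# Policy Regret against Unrestricted Adversaries: Only Exponential Discounting Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$-memory policy regret of Arora, Dinitz, Marinov and Mohri asks what a player would have earned had her last $m$ actions been different. It is external regret for $m=1$ and full policy regret for $m=\infty$. We determine which weighted combinations of these regrets can be minimized when nothing is assumed about the adversary. For every weighting $w$ of the memory lengths, the minimax regret with $K$ actions, $T$ rounds and bandit feedback is, up to universal constants,

$$\min\Big\{T,\ \inf_{0\le\gamma<1}\Big[T\,d_{\rm TV}(w,g_\gamma)+\sqrt{KT/(1-\gamma)}\Big]\Big\},$$

where $g_\gamma$ is the geometric distribution with ratio $\gamma$. Sublinear regret is therefore possible if and only if the consequences of a deviation are discounted exponentially. For exponential discounting we give one algorithm with nearly optimal regret against arbitrary history-dependent trigger deviations. The cost of competing with a large class of deviations has a phase transition at $\gamma=1/K$. In self-play, with any number of players and a fixed discount factor, the algorithm approaches the extensive-form correlated equilibria of the discounted repeated game at a polynomial rate.

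## 1 Introduction

An online learner repeatedly chooses an action $a_t$ from a set $\mathcal A$ of size $K$ and receives a utility $u_t(a_{1:t})\in[0,1]$. The utility may depend on all of her actions so far, because the environment may react to them. A firm that lowers its price today, for example, may face lower prices from its rivals tomorrow.

Regret compares the learner's utility with what a fixed action $a$ would have earned. In a reactive environment this comparison depends on when the switch to $a$ is imagined to begin. Arora et al. (2018) made that choice a parameter by defining the *$m$-memory policy regret*

$$P_m(T,a)=\sum_{t=1}^T\big[u_t(a_{1:t-m},a,\dots,a)-u_t(a_{1:t})\big],\qquad m\in\{1,2,\dots,\infty\},\tag{1}$$

where all $t$ actions are replaced if $m\ge t$.

The two ends of this scale are well understood. External regret, $P_1$, can be made sublinear against every adversary, but it ignores reactions. Full policy regret, $P_\infty$, counts all reactions, but some adversaries force it to be linear (Arora et al., 2012). Work on policy regret has therefore restricted the adversary, usually by bounding its memory or by requiring it to be stable. An opponent in a repeated game need not satisfy either restriction.

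We leave the adversary unrestricted and ask how much counterfactual reasoning a learner can afford. A natural way to interpolate between the two ends is to average (1) over $m$ with weights $w_m$. These weights form a discount function: $w_m$ is the importance of what happens in the $m$-th round of a deviation. Fixed windows, finite lookahead, and exponential, hyperbolic and quasi-hyperbolic discounting all arise in this way.

Our main result, Theorem 3.2, gives the minimax regret for every $w$, $K$ and $T$ up to universal constants. The regret per round that no amount of learning removes is proportional to the distance from $w$ to the nearest geometric distribution. Geometric weights admit regret of order $\sqrt T$, and all other fixed weights force linear regret. It follows that any two distinct discount factors are incompatible. The conflict between external and policy regret found by Arora et al. (2018) thus persists along the whole scale.

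We then show that exponential discounting supports much richer comparisons. Theorem 3.6 handles deviations that are triggered by the history and the intended action, and that continue with an arbitrary strategy. Theorem 3.7 shows that its rate for large classes is optimal up to logarithms. Finally, we let every player of a game run this algorithm. Theorem 4.2 gives polynomial convergence to a standard equilibrium notion of the discounted repeated game, and Proposition 4.3 gives the exact price of anarchy of the limit points in smooth games.

## 2 Related work

Policy regret against memory-bounded adversaries was studied by Merhav et al. (2002) and Arora et al. (2012), with lower bounds by Dekel et al. (2014). Later results allow decaying memory (Kumar et al., 2023) or partially observed states (Arora, 2026). Liu et al. (2026) allow adaptive comparators in repeated games and obtain guarantees when memories decay exponentially. All of these works restrict the adversary. Arora et al. (2018) asked for extensions to more players, growing memory and richer deviations, for price of anarchy bounds, and for a notion of stability that includes bounded memory.

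The closest predecessor is the *response regret* of Zinkevich (2005), which scores a deviation by its short-term consequences. He gave algorithms for its external and swap versions, and proved convergence to correlated equilibria of repeated bimatrix games. Discounted regret is a notion of this kind, and we claim neither that idea nor the qualitative convergence as new. To our knowledge, the necessity of exponential discounting, the minimax rates, Algorithm 1 and its polynomial convergence bound are new. Related discounted criteria appear in reinforcement learning (Liu and Su, 2020). Sampling discounted values by geometric stopping is standard (Kakade and Langford, 2002), and Xu et al. (2022) use it to decide when to resample a policy.

Strotz (1955) showed that exponential discounting is the only stationary discounting under which plans are time-consistent. Theorem 3.2 is a quantitative counterpart for learning, and its lower bound resembles a money pump against a time-inconsistent agent.

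Algorithm 1 follows the fixed-point approach to swap and $\Phi$-regret (Blum and Mansour, 2007; Gordon et al., 2008). Farina et al. (2022) applied that approach to trigger deviations in finite games that are replayed from the start. In our setting the game is never reset, so deviations begun at different times overlap. We also borrow the shared estimates of Exp4 (Auer et al., 2002) and the comparison with an undelayed learner used by György and Joulani (2021).

## 3 Policy regret in unrestricted environments

**Protocol.** Let $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$. An *adversary* is any sequence of functions $u_t:\mathcal A^t\to[0,1]$, optionally with signal functions $o_t$ on $\mathcal A^t$. After round $t$ the player observes only $r_t=u_t(a_{1:t})$ and $o_t(a_{1:t})$. Her actions and observations through round $t$ form the history $h_t$. A randomized adversary is a distribution over such sequences, so our upper bounds also apply to it.

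**Definition 3.1.** For a probability distribution $w$ on $\{1,2,\dots,\infty\}$, the *$w$-policy regret* and its minimax value are

$$P_w(T,a)=\sum_m w_mP_m(T,a),\qquad V_T(w)=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \max_{a\in\mathcal A}\ \mathbb E\,P_w(T,a).$$

For $\gamma\in[0,1)$ write $g_\gamma(m)=(1-\gamma)\gamma^{m-1}$, $q=1-\gamma$ and $H=1/q$. In particular, $P_{g_0}$ is external regret.

**Theorem 3.2.** *For all $w$, $K\ge2$ and $T\ge1$,*

$$\frac{\Gamma}{2000}\le V_T(w)\le6\,\Gamma,\qquad \Gamma=\min\Big\{T,\ \inf_{0\le\gamma<1}\Big[T\,d_{\rm TV}(w,g_\gamma)+\sqrt{\tfrac{KT}{1-\gamma}}\Big]\Big\}.$$

The constants are universal, so $w$ may depend on $T$. For fixed weights we obtain a dichotomy.

**Corollary 3.3.**

1. *If $w=g_\gamma$, then $V_T(w)=\Theta(\min\{T,\sqrt{KHT}\})$. For every other fixed $w$, $V_T(w)=\Theta(T)$.*
2. *If $w$ is neither geometric nor concentrated at $\infty$, there are adversaries with memory independent of $T$ against which every action sequence has $\max_aP_w(T,a)=\Omega(T)$.*
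3. *If $\gamma\ne\gamma'$, there are adversaries with memory independent of $T$ against which every action sequence has linear $g_\gamma$-policy regret or linear $g_{\gamma'}$-policy regret.*

Part 2 applies to $P_m$ for every finite $m\ge2$. The failure occurs even for a player who knows the adversary.

The upper bound in Theorem 3.2 comes from the mini-batching of Arora et al. (2012), with batches of geometric length. The main work is in the lower bound. There the adversary charges the player an amount that depends on her current run of identical actions, and repays it with interest $\ell$ rounds later. The interest rate is chosen so that the payments on the actual play cancel in the regret. The payments on a deviation cancel for every schedule of charges only if $w$ is memoryless. Otherwise the adversary can make some deviation look profitable whatever the player does.

The theorem also gives guarantees for a single memory length, under a condition that contains both bounded memory and stability. Call a possibly randomized adversary *$(m_0,m_1,S)$-stable* if $\mathbb E[P_m(T,a)-P_{m'}(T,a)]\le S$ for every player, every $a$ and all $m,m'\in[m_0,m_1]$. Such an adversary may react strongly both to very recent and to very old actions.

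**Corollary 3.4.** *For each $\gamma$, one algorithm guarantees, against every $(m_0,m_1,S)$-stable adversary and for all $m\in[m_0,m_1]$,*

$$\mathbb E\,P_m(T,a)\le S+T\big(q(m_0-1)+\gamma^{m_1}\big)+6\sqrt{KHT}.$$

An adversary that depends only on the last $m_0$ actions is $(m_0,\infty,0)$-stable. Tuning $\gamma$ then gives the known rate $O((Km_0)^{1/3}T^{2/3})$. The on-average stable opponents of Arora et al. (2018) correspond to $m_0=1$, where we take $\gamma=0$. The corollary also covers an average of the two kinds of adversary, which in general belongs to neither.

**General deviations.** From now on $\gamma\in(0,1)$. We replace the fixed action by a rule that decides when to deviate and how to continue.

**Definition 3.5.** A *deviation* $i$ consists of a trigger $\tau_i(h,b)\in\{0,1\}$ and a deterministic continuation rule. When started in round $s$ in place of an intended action $b$, the rule chooses the action of each round $t\ge s$ from $s$, $b$ and the history before $t$. Let $r_t^{i,s,b}$ be the utility in round $t$ when the actual play is kept before round $s$ and the rule is followed from then on. The *discounted regret* to $i$ is

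$$R_\gamma(T,i)=\sum_{s=1}^T\tau_i(h_{s-1},a_s)\sum_{t=s}^Tq\gamma^{t-s}\big(r_t^{i,s,a_s}-r_t\big).$$

For a deviation that always fires and always plays $a$, this is within $H$ of $P_{g_\gamma}(T,a)$. As $\gamma\to0$, the definition recovers swap regret and regret with time selection.

Our algorithm always follows some deviation, called the *incumbent*. Any deviation whose trigger fires on the incumbent's proposal may object and take over. The chance of an objection depends on a number $Z_t$, the discounted weight of the deviations triggered so far.

> **Algorithm 1.** The inputs are $k\ge2$ deviations, a depth $J\in\{1,2,\dots,\infty\}$ and a step size $\eta$. Set $Z_0=1$. The first incumbent is a dummy that always proposes action $0$. In round $t$:
>
> 1. Set $p_t(i)\propto\exp\big(-\eta\sum_{s\le t'<t}y_{s,t'}(i)\big)$. For $b\in\mathcal A$, set
> $$Z_t(b)=\gamma Z_{t-1}+q\sum_ip_t(i)\tau_i(h_{t-1},b).$$
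> 2. Let $b$ be the incumbent's proposal. Accept it with probability $\gamma Z_{t-1}/Z_t(b)$. For each $i$, with probability $qp_t(i)\tau_i(h_{t-1},b)/Z_t(b)$, instead install $(i,t,b)$ as the incumbent and repeat this step. The incumbent $(i,s,b)$ proposes what rule $i$ prescribes when started in round $s$ in place of $b$.
> 3. Play the accepted action $a_t$, observe $r_t$, and set $Z_t=Z_t(a_t)$. Let $C_t$ be the incumbent and $S_t$ its starting round, with $S_t=0$ for the dummy.
> 4. If $C_t=(i,s,b)$ and $t-s<J$, let $G_t$ be the set of all $i'$ with $\tau_{i'}(h_{s-1},b)=1$ whose rule, started in the same way, produces $a_s,\dots,a_t$. Otherwise let $G_t=\emptyset$.
> 5. For all $1\le s\le t$ and all $i$, set
> $$y_{s,t}(i)=(1-r_t)\Big[q\gamma^{t-s}\big(1-\tau_i(h_{s-1},a_s)\big)+\mathbf 1\{S_t=s,\ i\in G_t\}\frac{Z_t}{p_s(G_t)}\Big].$$

Here and below, a term whose indicator vanishes is zero.

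**Theorem 3.6.** *Let $\kappa=H+q\sum_{0\le j<J}(j+1)\gamma^j\min\{k,K^{j+1}\}$ and $\eta=\sqrt{\log k/(7\kappa T)}$. Against every adversary and for every $i$, Algorithm 1 satisfies*

$$\mathbb E\,R_\gamma(T,i)\le\gamma^JT+7\sqrt{\kappa T\log k}.$$

*With $J=\infty$ this is at most $7\sqrt{(k+1)HT\log k}$. For fixed $\gamma$ and $K$, and $\log k\le T$, a suitable $J$ gives*

$$\mathbb E\,R_\gamma(T,i)\le\begin{cases}O\big(\sqrt{T\log k}\big)&\text{if }\gamma K<1,\\ O\big(T^\beta(\log k)^{1-\beta}\log T\big)&\text{if }\gamma K\ge1,\end{cases}\qquad\beta=\frac{\log K}{\log(K/\gamma)}.$$

By Corollary 3.3 with $k=K$, the bound of order $\sqrt{kHT\log k}$ is optimal for large $T$ up to the factor $\sqrt{\log k}$. The change of exponent at $\gamma=1/K$ is also unavoidable.

**Theorem 3.7.** *Fix $\gamma$ and $K$ with $\gamma K>1$. For all large $T$ and $T^2\le k\le2^{\sqrt T}$, there are $k$ deviations such that, for every player, some adversary forces*

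$$\max_i\mathbb E\,R_\gamma(T,i)=\Omega\big(T^\beta(\log k)^{1-\beta}/\log T\big).$$

Bubeck and Munos (2010) found a related threshold, at $\gamma=1/\sqrt K$, for planning with a simulator.

## 4 Equilibria of the discounted game

Consider an $n$-player game with action sets $\mathcal A_i$, where $2\le|\mathcal A_i|\le K$, and utilities $u_i(a)\in[0,1]$. After a profile $a$ is played, player $i$ sees a signal $\omega_i(a)\in O_i$, where $|O_i|\le N$. Her own action and signal determine her utility. This covers both perfect monitoring and bandit feedback.

The pure strategies of player $i$ form the space $\mathcal F_i=\{f_i:O_i^*\to\mathcal A_i\}$. The space $\mathcal F=\prod_i\mathcal F_i$ is compact and metrizable in the product topology. For $f\in\mathcal F$, let $a(f)$ be the profile played in the first round, and let $\theta f$ be the profile of continuation strategies after that round. The map $\theta$ and the discounted utilities

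$$U_i(f)=q\sum_{j\ge0}\gamma^ju_i\big(a(\theta^jf)\big)$$

are continuous.

Suppose a mediator draws $f\sim\pi$ and recommends actions one round at a time, giving no further advice to a player who disobeys. A *rule of depth $j$* for player $i$ is a map $\varphi$ whose input is her first $j$ action–signal pairs and her next recommendation. Its output is either "obey" or a strategy in $\mathcal F_i$. If $x$ is the input generated by $f$, put

$$\Delta_\varphi(f)=U_i\big(\varphi(x),(\theta^jf)_{-i}\big)-U_i(\theta^jf),$$

with $\Delta_\varphi(f)=0$ if $\varphi(x)$ is "obey".

**Definition 4.1.** The *gap* of a distribution $\pi$ on $\mathcal F$ is

$$\operatorname{gap}(\pi)=\max_i\sum_{j\ge0}\gamma^j\sup_{\varphi\text{ of depth }j\text{ for }i}\int\Delta_\varphi\,d\pi.$$

We call $\pi$ a *stationary equilibrium* if it is $\theta$-invariant and has gap zero.

The gap bounds the gain from any plan of disobedience. Gap zero is the trigger formulation of extensive-form correlated equilibrium (von Stengel and Forges, 2008; Farina et al., 2022).

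### 4.1 Convergence to the set of stationary equilibria

Once all random bits are fixed, the players' algorithms form a profile $f\in\mathcal F$. Let $f^t=\theta^{t-1}f$, and let $\hat\pi_T$ be the empirical distribution of $f^1,\dots,f^T$. Its image under $a(\cdot)$ is the usual empirical distribution of play. It also records how the algorithms would have reacted to deviations.

**Theorem 4.2.** *There is a universal constant $c$ for which the following hold in every game.*

1. *Let $\epsilon\in(0,1/2)$ and $T\ge(1/\epsilon)^{cH\log(KN)}$. If every player runs Algorithm 1 for $T$ rounds with the deviations described in Appendix B, then $\operatorname{gap}(\mathbb E\hat\pi_T)\le5H\epsilon$.*
2. *If the players restart Algorithm 1 on epochs of lengths $1,2,3,\dots$ with slowly growing classes of deviations, then almost surely every weak limit point of $(\hat\pi_T)$ is a stationary equilibrium.*
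3. *Conversely, if $f$ is drawn from a stationary equilibrium $\pi$, then $\mathbb E\hat\pi_T=\pi$. The expected discounted regret to the deviation given by any rule of depth $j$ is at most $j+H$.*

The dynamics are uncoupled: a player needs to know only her own action and signal sets. Given $K$ and $N$, the number of rounds does not depend on the number of players.

### 4.2 Sketch of proof

Each rule $\varphi$ defines a deviation by reading the last $j$ rounds in place of the first $j$. The regret to this deviation is $T\int\Delta_\varphi\,d\hat\pi_T$ up to boundary terms. It suffices to treat rules and continuations of depth about $H\log(1/\epsilon)$, and the logarithm of their number is polynomial in $1/\epsilon$. Theorem 3.6 assumes nothing about the adversary, so it applies to each player with all the other learners acting as her adversary.

### 4.3 Relation to equilibria of the stage game

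Independent draws from a correlated equilibrium of the stage game form a stationary equilibrium for every $\gamma$. Patience adds further equilibria, and these can have lower welfare. Write $\mathrm{SW}=\sum_iu_i$ and $\mathrm{OPT}=\max_a\mathrm{SW}(a)$. A game is $(\lambda,\mu)$-smooth (Roughgarden, 2015) if some profile $a^*$ satisfies $\sum_iu_i(a_i^*,a_{-i})\ge\lambda\,\mathrm{OPT}-\mu\,\mathrm{SW}(a)$ for all $a$.

**Proposition 4.3.** *Let $\lambda\in(0,1)$ and $\mu\ge0$. Every stationary equilibrium of a $(\lambda,\mu)$-smooth game has expected welfare at least*

$$\frac{(1-\gamma)\lambda}{1+(1-\gamma)\mu}\,\mathrm{OPT}.$$

*For all $\lambda,\mu,\gamma$, equality holds at some stationary equilibrium of some such game.*

## 5 Discussion

Among all weightings of policy regret, those attainable against arbitrary opponents form a one-parameter family, and a learner must choose a single member of it. External regret is the myopic member. A more patient choice accounts for reactions, at the price of a factor $\sqrt H$ in regret and a weaker welfare guarantee.

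Several questions remain. Theorem 3.2 is a worst case over utilities, and a particular stage game may admit further weightings. Theorem 4.2 bounds rounds rather than computation, and we have not determined its best exponent. It also does not require punishments to be credible. Can a subgame-perfect refinement be learned at a comparable rate?

---

# Supplementary Material

## A Proofs of results from Section 3

### A.1 The upper bound in Theorem 3.2

We use the standard bound for the $1/2$-Tsallis algorithm of Audibert and Bubeck (2009), in its regularized-leader form. Let $L_1,L_2,\ldots\in[0,\infty)^K$, and let $x_e$ minimize $\langle x,\sum_{e'<e}L_{e'}\rangle-\frac2\eta\sum_b\sqrt{x(b)}$ over the simplex. Then for every $a$ and any number of steps,

$$\sum_e\big(\langle x_e,L_e\rangle-L_e(a)\big)\le\frac{2\sqrt K}\eta+\eta\sum_e\sum_bx_e(b)^{3/2}L_e(b)^2.\tag{2}$$

This is the usual regularized-leader inequality, combined with the coordinatewise bound $(x-y)L-(\sqrt x-\sqrt y)^2/(\eta\sqrt x)\le\eta x^{3/2}L^2$.

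Fix $\gamma$. We show that $\mathbb EP_{g_\gamma}(T,a)\le6\sqrt{KHT}$ is attainable. Regret never exceeds $T$, so assume $H\le T$.

Start a new batch in round $s$ with probability $q_s$, independently of the past, where $q_1=1$ and $q_s=q$ for $s\ge2$. Throughout batch $e$, play a single action $b_e\sim x_e$. Let $L_e(b_e)$ be the batch's total loss $\sum(1-r_t)$ divided by $x_e(b_e)$, and let the other coordinates be zero. Then $\sum_e\langle x_e,L_e\rangle=\sum_t(1-r_t)$.

A batch starting in round $s$ reaches round $t\le T$ with probability $\gamma^{t-s}$. Whether one starts in round $s$ is independent of $a_{1:s-1}$. Hence

$$\mathbb E\sum_eL_e(a)=\mathbb E\sum_{t=1}^T\sum_{s=1}^tq_s\gamma^{t-s}\big(1-u_t(a_{1:s-1},a,\dots,a)\big).$$

The coefficient $q_s\gamma^{t-s}$ equals $g_\gamma(t-s+1)$ for $s\ge2$, and $\sum_{m\ge t}g_\gamma(m)$ for $s=1$. So the left side of (2) has expectation exactly $\mathbb EP_{g_\gamma}(T,a)$.

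The expected number of batches is at most $2T/H$, and the length of each has conditional second moment at most $2H^2$. Since $\sum_b\sqrt{x_e(b)}\le\sqrt K$, the right side of (2) has expectation at most $2\sqrt K/\eta+4\eta\sqrt KHT$. Taking $\eta=(2HT)^{-1/2}$ proves the claim.

Finally, $|P_w-P_{g_\gamma}|\le T\,d_{\rm TV}(w,g_\gamma)$, because the benchmark in each $P_m$ lies in $[0,T]$. Thus $V_T(w)\le6\Gamma$. ∎

### A.2 The lower bound in Theorem 3.2

Write $V=V_T(w)$ and $W_\ell=\sum_{m>\ell}w_m$, including the mass at $\infty$. Let $M=\min\{\ell\ge1:W_\ell\le1/2\}$, which may be infinite. Measure the failure of memorylessness by

$$\delta(\ell,n)=\sum_{j=1}^n|w_{\ell+j}-W_\ell w_j|.$$

**Lemma A.1.** $V\ge\frac1{80}\min\{T,\sqrt{KMT}\}$.

*Proof.* Let $B=\min\{M,T\}$, and form $n=\lfloor T/B\rfloor\ge T/(2B)$ blocks of $B$ rounds. In every round of block $e$, pay $z_e(b_e)$, where $z_e\in[0,1]^K$ and $b_e$ is the first action of the block. Pay zero after the last block.

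The player now faces an $n$-round bandit problem. In the $(j+1)$-st round of a block, a window of length $m$ changes $b_e$ to $a$ exactly when $m>j$. Thus

$$P_w(T,a)=\Big(\sum_{j<B}W_j\Big)\sum_{e=1}^n\big(z_e(a)-z_e(b_e)\big).$$

The first factor is at least $B/2$. By Theorem 5.1 of Auer et al. (2002), every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{Kn},n\}$ on some sequence $z_{1:n}$. Multiplying the two bounds proves the lemma. ∎

**Lemma A.2.** *Let $\ell,n\ge1$ and $\ell+n\le T$. There is an adversary, with each $u_t$ depending only on the last $\ell+n+1$ actions, such that every action sequence satisfies*

$$\tfrac34P_w(T,0)+\tfrac14P_w(T,1)\ge\tfrac1{40}\,\delta(\ell,n)\,(T-\ell-n).$$

*Proof.* Put $d_j=w_{\ell+j}-W_\ell w_j$ and $I=\{n+1,\dots,T-\ell\}$. For a word $x$ of length greater than $n$ that ends in exactly $j$ ones, let $\psi(x)=\operatorname{sign}(d_j)$ if $1\le j\le n$, and $\psi(x)=0$ otherwise. Define

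$$v_t(x_{1:t})=\mathbf 1\{t-\ell\in I\}\,\psi(x_{1:t-\ell})-W_\ell\,\mathbf 1\{t\in I\}\,\psi(x_{1:t}).$$

Regret is linear in the utilities. We first compute the regret $P^v_w$ for the utilities $v$.

Fix $s\in I$, and pair the first term of $v_{s+\ell}$ with the second term of $v_s$. In round $s+\ell$, a window of length at most $\ell$ leaves $a_{1:s}$ unchanged, and a window of length $\ell+j$ replaces its last $j$ entries. The pair therefore contributes

$$\sum_{1\le j\le\infty}d_j\big[\psi(a_{1:s-j},a,\dots,a)-\psi(a_{1:s})\big].$$

Since $\sum_{1\le j\le\infty}d_j=0$, the terms $\psi(a_{1:s})$ cancel.

For $a=0$ the remaining terms vanish, so $P_w^v(T,0)=0$. For $a=1$ they vanish when $j>n$. A term with $j\le n$ equals $|d_j|$ if $a_{s-j}\ne1$, and is at least $-|d_j|$ otherwise. Set

$$c_t=\sum_{j\le n:\ t+j\in I}|d_j|\le2,\qquad C=\sum_tc_t=\delta(\ell,n)|I|,\qquad Y=\sum_tc_t\mathbf 1\{a_t=1\}.$$

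Summing over $s$ gives $P^v_w(T,1)\ge C-2Y$.

Now add the utility $z_t(x_{1:t})=\frac{c_t}2\mathbf 1\{x_t\ne1\}$. Its regret is $Y/2$ to action $0$ and $-(C-Y)/2$ to action $1$. Hence

$$\tfrac34P_w^{v+z}(T,0)+\tfrac14P_w^{v+z}(T,1)\ge\tfrac38Y+\tfrac14\Big(\tfrac C2-\tfrac{3Y}2\Big)=\tfrac C8.$$

The utilities $u_t=(v_t+z_t+2)/5$ lie in $[0,1]$ and prove the lemma. ∎

The next lemma shows that an approximately memoryless distribution is close to a geometric one, with only a constant-factor loss.

**Lemma A.3.** *Suppose $M\le n$ and $\delta(\ell,n)\le\epsilon$ for $1\le\ell\le M$. Then some $\gamma\in[0,1)$ with $1/(1-\gamma)\le2M$ satisfies $d_{\rm TV}(w,g_\gamma)\le18\epsilon+2M/n$.*

*Proof.* Summing $w_{M+j}-W_Mw_j$ over $j\le j'$ gives

$$|W_{M+j'}-W_MW_{j'}|\le\epsilon\qquad(0\le j'\le n).\tag{3}$$

Let $\Lambda=\sum_{\ell=0}^{M-1}W_\ell$, so that $\max\{1,M/2\}\le\Lambda\le M$. Note that $\delta(0,n)=0$. Summing the hypothesis over $0\le\ell<M$ gives

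$$\sum_{j=1}^M|W_{j-1}-W_{M+j-1}-\Lambda w_j|\le M\epsilon.$$

Put $q=(1-W_M)/\Lambda\in[1/(2M),1]$, $\gamma=1-q$ and $g=g_\gamma$. Applying (3) and dividing by $\Lambda$ yields

$$\sum_{j=1}^M|w_j-qW_{j-1}|\le4\epsilon.\tag{4}$$

Generate $w$ and $g$ as stopping times from common uniform variables. At step $j$ they stop with conditional probabilities $w_j/W_{j-1}$ and $q$, respectively. They first disagree at step $j$ with probability at most $|w_j-qW_{j-1}|$. By (4),

$$\sum_{j\le M}|w_j-g_j|+|W_M-\gamma^M|\le8\epsilon.\tag{5}$$

Let $E=\sum_{j\le n}|w_j-g_j|$. Since $g_{M+j}=\gamma^Mg_j$,

$$|w_{M+j}-g_{M+j}|\le|w_{M+j}-W_Mw_j|+W_M|w_j-g_j|+|W_M-\gamma^M|\,g_j.$$

Sum over $j\le n$, and use (5) and $W_M\le1/2$. This gives $E\le9\epsilon+E/2$, so $E\le18\epsilon$. Finally,

$$d_{\rm TV}(w,g)=\sum_j(g_j-w_j)^+\le E+\gamma^n,\qquad\gamma^n\le\frac1{qn}\le\frac{2M}n.\qquad∎$$

*Proof of the lower bound.* If $KM\ge T/4$, Lemma A.1 gives $V\ge T/160\ge\Gamma/160$.

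Otherwise $T>4KM\ge8M$, and Lemma A.1 gives $V\ge\sqrt{KMT}/80\ge M/20$. Take $n=\lfloor T/4\rfloor\ge T/8>M$. By Lemma A.2, $\delta(\ell,n)\le80V/T$ for all $1\le\ell\le M$. Lemma A.3 then supplies a $\gamma$ with

$$T\,d_{\rm TV}(w,g_\gamma)\le1440V+16M\le1760V,\qquad\sqrt{KT/(1-\gamma)}\le\sqrt{2KMT}\le114V.$$

Thus $\Gamma\le2000V$. ∎

*Proof of Corollary 3.3.* For $w=g_\gamma$ we have $W_\ell=\gamma^\ell\ge1-\ell q$, so $M\ge H/2$. Section A.1 and Lemma A.1 give the stated rate. If $w$ is concentrated at $\infty$, then $\Gamma=T$.

If $\delta(1,n)=0$ for all $n$, then $w_j=w_1(1-w_1)^{j-1}$ for all finite $j$. In that case $w$ is geometric or concentrated at $\infty$. Every other $w$ has $\delta(1,n)>0$ for some $n$, and Lemma A.2 completes parts 1 and 2.

For part 3, apply part 2 to $w=(g_\gamma+g_{\gamma'})/2$. This distribution is not geometric, because $W_2>W_1^2$. ∎

*Proof of Corollary 3.4.* Use the algorithm of Section A.1, and write $P_m-P_{g_\gamma}=\sum_{m'}g_\gamma(m')(P_m-P_{m'})$. The terms with $m'\in[m_0,m_1]$ contribute at most $S$ in expectation. The others have total weight at most $q(m_0-1)+\gamma^{m_1}$, and each difference is at most $T$. ∎

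### A.3 Proof of Theorem 3.6

If $\kappa\log k>T$, the bound follows from $R_\gamma\le T$. So assume $\kappa\log k\le T$, which gives $\eta\le1/(\sqrt7\kappa)\le q/2$.

Write $\tau_{i,s}=\tau_i(h_{s-1},a_s)$. Let $\mathbb E_s$ condition on the run of the algorithm before round $s$, and let $x_s$ be the conditional law of $a_s$. Since the adversary is a fixed sequence of functions, this conditioning determines every $r_t^{i,s,b}$. By induction,

$$0<Z_t=\gamma^t+\sum_{s\le t}q\gamma^{t-s}\sum_ip_s(i)\tau_{i,s}\le1.\tag{6}$$

Each pass through step 2 accepts with probability at least $\gamma Z_{t-1}>0$, so the step terminates almost surely.

**Lemma A.4.** *For $t\ge s\ge1$,*

$$\mathbb E_s\big[Z_t\mathbf 1\{C_t=(i,s,b)\}\big]=q\gamma^{t-s}\,p_s(i)\,\tau_i(h_{s-1},b)\,x_s(b).$$

*Also $\mathbb E[Z_t\mathbf 1\{S_t=0\}]=\gamma^t$.*

*Proof.* Let $\nu(b)$ be the conditional expected number of times $b$ is proposed in round $s$. Then $x_s(b)=\nu(b)\gamma Z_{s-1}/Z_s(b)$. The expected number of installations of $(i,s,b)$ is therefore

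$$\nu(b)\frac{qp_s(i)\tau_i(h_{s-1},b)}{Z_s(b)}=\frac{qp_s(i)\tau_i(h_{s-1},b)x_s(b)}{\gamma Z_{s-1}}.$$

After each installation, its proposal $b'$ is accepted with probability $\gamma Z_{s-1}/Z_s(b')$, and then $Z_s=Z_s(b')$. This proves the case $t=s$.

In a later round $t$, an old incumbent survives only if its first proposal $b'$ is accepted. This has probability $\gamma Z_{t-1}/Z_t(b')$, and then $Z_t=Z_t(b')$. Each further round thus multiplies the expectation by $\gamma$. The same argument applies to the dummy. ∎

Given the past, $s$ and $b$, group the triggered deviations by the actions they would play in rounds $s,\dots,t$. There are at most $\min\{k,K^{t-s+1}\}$ groups. For each group $G$ and $t-s<J$, Lemma A.4 gives

$$\mathbb E_s\big[Z_t\mathbf 1\{C_t=(\cdot,s,b),\ G_t=G\}\big]=q\gamma^{t-s}x_s(b)\,p_s(G).\tag{7}$$

On this event, $r_t=r_t^{i,s,b}$ for every $i\in G$.

**Step 1: reduction to exponential weights.** Define

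$$L_s=\sum_{t=s}^Tq\gamma^{t-s}(1-r_t),\qquad X_s(i)=\sum_{t=s}^T\mathbf 1\{S_t=s,\ i\in G_t\}\frac{(1-r_t)Z_t}{p_s(G_t)},$$

and let $Y_s(i)=\sum_{t=s}^Ty_{s,t}(i)=(1-\tau_{i,s})L_s+X_s(i)$. By (7),

$$\mathbb E_sX_s(i)\le\mathbb E_s\Big[\tau_{i,s}\sum_{t=s}^Tq\gamma^{t-s}\big(1-r_t^{i,s,a_s}\big)\Big]\le1.\tag{8}$$

Hence $\mathbb ER_\gamma(T,i)\le\mathbb E\sum_s(L_s-Y_s(i))$. By (6),

$$\sum_s\big(L_s-\langle p_s,Y_s\rangle\big)=\sum_t(1-r_t)\big(Z_t-\gamma^t-Z_t\mathbf 1\{G_t\ne\emptyset\}\big)\le\sum_tZ_t\mathbf 1\{G_t=\emptyset\}.$$

The set $G_t$ is empty only for the dummy or for an incumbent of age at least $J$. By Lemma A.4, the $t$-th term on the right has expectation at most $\gamma^t+\gamma^J$. Therefore

$$\mathbb ER_\gamma(T,i)\le H+\gamma^JT+\mathbb E\sum_s\big(\langle p_s,Y_s\rangle-Y_s(i)\big).\tag{9}$$

**Step 2: delayed feedback.** Let $\Phi_s=\sum_i\exp(-\eta\sum_{s'\le s}Y_{s'}(i))$, and let $\tilde p_s$ be the distribution proportional to these summands. Jensen's inequality gives

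$$\Phi_{s-1}/\Phi_s=\langle\tilde p_s,e^{\eta Y_s}\rangle\ge e^{\eta\langle\tilde p_s,Y_s\rangle}.$$

Telescoping yields $\sum_s(\langle\tilde p_s,Y_s\rangle-Y_s(i))\le\log k/\eta$.

The feedback used by $\tilde p_s$ but not by $p_s$ is $Q_s(i)=\sum_{s'\le s}\sum_{t\ge s}y_{s',t}(i)\ge0$. Thus $\tilde p_s(i)\ge p_s(i)(1-\eta Q_s(i))$, and

$$\sum_s\big(\langle p_s,Y_s\rangle-Y_s(i)\big)\le\frac{\log k}\eta+\eta\sum_s\sum_{i'}p_s(i')Y_s(i')Q_s(i').\tag{10}$$

**Step 3: the second-order term.** Put

$$X'_s(i)=\sum_{1\le s'<s}\ \sum_{t\ge s}\mathbf 1\{S_t=s',\ i\in G_t\}\frac{Z_t}{p_{s'}(G_t)}.$$

Since $\sum_{s'\le s}\sum_{t\ge s}q\gamma^{t-s'}\le H$, we have $Q_s\le H+X_s+X'_s$. Also $Y_s\le1+X_s$. Finally $X_sX'_s=0$, because $X_s>0$ requires $S_s=s$ and $X_s'>0$ requires $S_s<s$. So, coordinatewise,

$$Y_sQ_s\le H+(H+1)X_s+X_s^2+X'_s.\tag{11}$$

While an incumbent survives, the sets $G_t$ decrease. Together with $Z_t\le1$, this gives

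$$X_s(i)^2\le2\sum_{t\ge s}(t-s+1)\,\mathbf 1\{S_t=s,\ i\in G_t\}\frac{Z_t}{p_s(G_t)^2}.$$

Multiply by $p_s(i)$, sum over $i$, and apply (7) to each group. We obtain

$$\mathbb E_s\sum_ip_s(i)X_s(i)^2\le2q\sum_{j<J}(j+1)\gamma^j\min\{k,K^{j+1}\}=2(\kappa-H).\tag{12}$$

To bound $X'$, suppose $S_t=s'<s\le t$ and $i\in G_t$. Then $i\in G_{t'}$ for every $t'\in[s',s)$. In each of those rounds, $i$ receives the largest importance-weighted increment of any deviation. The remaining increment of each deviation lies in $[0,1]$. Consequently $p_s(i)\le e^{\eta(s-s')}p_{s'}(i)$, and

$$\sum_s\langle p_s,X'_s\rangle\le\sum_{s'\ge1}\sum_{t>s'}(t-s')e^{\eta(t-s')}Z_t\mathbf 1\{S_t=s'\}.$$

Since $\eta\le q/2$ and $\gamma\le e^{-q}$, we have $\gamma e^\eta\le\sqrt\gamma$. Lemma A.4 now gives

$$\mathbb E\sum_s\langle p_s,X'_s\rangle\le Tq\sum_{j\ge1}j\gamma^{j/2}\le\frac{Tq}{(1-\sqrt\gamma)^2}\le4HT.\tag{13}$$

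By (8) and (11)–(13), the double sum in (10) has expectation at most $T(2\kappa+4H+1)\le7\kappa T$. Substituting into (9),

$$\mathbb ER_\gamma(T,i)\le\gamma^JT+H+2\sqrt{7\kappa T\log k}.$$

The main bound follows because $H\le\kappa\le\sqrt{\kappa T\log k}/\log2$.

**Step 4: the special cases.** For $J=\infty$ we have $\kappa\le(k+1)H$, and $\kappa=O(1)$ if $\gamma K<1$. If $\gamma K\ge1$, take the least $J\ge1$ with $(K/\gamma)^J\ge T/\log k$. Then

$$\gamma^J\le(\log k/T)^{1-\beta},\qquad\kappa=O\big(J^2(\gamma K)^J\big)=O\big((T/\log k)^{2\beta-1}\log^2T\big).\qquad∎$$

### A.4 Proof of Theorem 3.7

Let $N=\lfloor\frac12\log_2k\rfloor$, and let $J$ be the least positive integer with

$$(K/\gamma)^J\ge16K^5JT/(\gamma N).$$

Then $J=\Theta(\log T)$ and $(K/\gamma)^J=O(T\log T/N)$. In particular $K^J=O((T\log T)^\beta)$, so $K^J\le T\le\sqrt k$ for large $T$.

We use a synchronization code in the style of Gilbert (1960). Let $\rho=\lceil\log_K(2J)\rceil$, which is at least $2$ for large $T$. Let $\mathcal Y$ be the set of words in $\mathcal A^{J-\rho-4}$ that do not contain $0^\rho$. A union bound gives $|\mathcal Y|\ge K^{J-\rho-4}/2\ge K^{J-5}/(4J)$, and therefore

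$$T\gamma^{J-1}\le|\mathcal Y|N/4.\tag{14}$$

For $y\in\mathcal Y$ and $b\in\{0,1\}$, the *codeword* $c(y,b)=0^\rho\,1\,y\,1\,b\,1$ has length $J$. It ends in $1$ and contains $0^\rho$ only at its start.

*The adversary.* Signals $o_t$ are independent and uniform on $[N]$, whatever the actions. Each *cell* $(y,o)\in\mathcal Y\times[N]$ has an independent fair bit $\xi(y,o)$. If the last $J$ actions in round $t$ form $c(y,b)$, the round *visits* the cell $(y,o_{t-J+1})$. It pays $1$ if this is the cell's first visit and $b$ equals the cell's bit, and $0$ otherwise. Every round without a visit pays $3/4$.

*The deviations.* For $y\in\mathcal Y$ and $\chi:[N]\to\{0,1\}$, the deviation $(y,\chi)$ always fires. Started in round $s$, it plays $c(y,\chi(o_s))$ and then $1$ forever. There are $|\mathcal Y|2^N\le k$ such deviations, and we pad the list with copies.

After any history, such a deviation makes exactly one visit, in its $J$-th round. An earlier visit would require a codeword that ends in $0$ or contains a second occurrence of $0^\rho$. A later visit would require a second occurrence of $0^\rho$ in the deviation's own play.

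Let $v$ be the expected number of visits made by the player. Choose $y$ uniformly, and take $\chi=\xi(y,\cdot)$. The regret to this deviation $i$ is

$$\sum_s\sum_{t\ge s}q\gamma^{t-s}\big(r_t^{i,s,a_s}-\tfrac34\big)+\sum_t(1-\gamma^t)\big(\tfrac34-r_t\big).$$

The bit of an unvisited cell is independent of the player's observations, so each visit pays at most $1/2$ in conditional expectation. The second sum thus has expectation at least $qv/4$.

The cell $(y,o_s)$ is uniform and independent of the play before round $s$. It has already been visited with probability at most $v/(|\mathcal Y|N)$. By (14), the first sum has expectation at least

$$(T-J+1)\,q\gamma^{J-1}\Big(\frac14-\frac v{|\mathcal Y|N}\Big)\ge\frac{(T-J+1)q\gamma^{J-1}}4-\frac{qv}4.$$

The expected regret is therefore $\Omega(T\gamma^J)=\Omega\big(T(N/(T\log T))^{1-\beta}\big)$. Some realization of the adversary and of $y$ attains this bound. ∎

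## B Proofs of results from Section 4

### B.1 Proof of Theorem 4.2

Fix player $i$ and condition on the random bits of all other players. They then form an adversary in the sense of Section 3. Behavior after impossible signal sequences, or after a finite horizon has ended, may be defined arbitrarily.

A rule $\varphi$ of depth $j$ defines a deviation as follows. In round $s>j$, apply $\varphi$ to the last $j$ action–signal pairs and the intended action. Unless the result is "obey", the trigger fires and the resulting strategy is followed.

The quantity $\Delta_\varphi(f^t)$ is the untruncated discounted gain of this deviation in round $t+j$. Accounting for the last $j$ starting times and for truncation at $T$ gives

$$\Big|\sum_{t=1}^T\Delta_\varphi(f^t)-R_\gamma(T,\varphi)\Big|\le j+H.\tag{15}$$

Let $\mathcal D_D$ consist of the rules of depth less than $D$ whose strategies play a fixed action $0$ after their first $D$ rounds. Truncating the strategies of any rule in this way changes $\Delta_\varphi$ by at most $\gamma^D$. A rule in $\mathcal D_D$ has at most $(KN)^D$ inputs and $1+K^{DN^D}$ possible outputs, so $\log|\mathcal D_D|\le(KN)^{O(D)}$.

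Run Algorithm 1 on $\mathcal D_D$ with $J=D$. Then $\kappa\le2HK^D$, and Theorem 3.6 gives

$$\mathbb ER_\gamma(T,\varphi)\le\gamma^DT+7\sqrt{2HK^DT\log|\mathcal D_D|}\qquad(\varphi\in\mathcal D_D).\tag{16}$$

*Part 1.* Take $D=\lceil H\log(1/\epsilon)\rceil$, so that $\gamma^D\le\epsilon$. For a large enough universal $c$, the assumption on $T$ makes the right side of (16) at most $2\epsilon T$ and ensures $D+H\le\epsilon T$. By (15) and truncation, every rule of depth less than $D$ has $\int\Delta_\varphi\,d(\mathbb E\hat\pi_T)\le4\epsilon$. These depths contribute at most $4H\epsilon$ to the gap. The remaining depths contribute at most $H\gamma^D\le H\epsilon$.

*Part 2.* In epoch $e$, use horizon $e$ and the class $\mathcal D_{D_e}$, where $D_e\to\infty$ slowly enough that the bound (16) is $o(e)$. Triggers may read rounds from earlier epochs, since those are fixed when the epoch begins.

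Fix $\varphi\in\bigcup_D\mathcal D_D$, and let $R_e$ be the regret to it within epoch $e$. Then $|R_e|\le e$, and the conditional mean of $R_e$ given the past is at most $o(e)$. Azuma's inequality and the Borel–Cantelli lemma give $\sum_{e\le E}R_e\le o(E^2)$ almost surely.

If $E$ epochs are complete at time $T$, then $T=\Theta(E^2)$. Truncation at the ends of epochs, together with the unfinished epoch, changes the regret by $O(HE)=o(T)$. By (15), $\limsup_T\int\Delta_\varphi\,d\hat\pi_T\le0$.

Almost surely this holds for all players and all of the countably many $\varphi$ at once. Each $\Delta_\varphi$ is continuous, so every weak limit point $\pi$ satisfies $\int\Delta_\varphi\,d\pi\le0$. Truncation extends this to all rules, so $\operatorname{gap}(\pi)=0$. Finally, $\hat\pi_T$ and its image under the continuous map $\theta$ differ by at most $1/T$ in total variation. Hence $\pi$ is $\theta$-invariant.

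*Part 3.* By invariance, each $f^t$ has law $\pi$. The claim follows from (15). ∎

### B.2 Proof of Proposition 4.3

Let $f$ be drawn from a stationary equilibrium, and put $a=a(f)$. Invariance gives $\mathbb EU_i(f)=\mathbb Eu_i(a)$. Deviating immediately to the constant action $a_i^*$ earns at least $q\,\mathbb Eu_i(a_i^*,a_{-i})$. Summing over the players and using smoothness,

$$\mathbb E\,\mathrm{SW}(a)\ge q\big(\lambda\,\mathrm{OPT}-\mu\,\mathbb E\,\mathrm{SW}(a)\big),$$

which rearranges to the stated bound.

For tightness, let $x=q\lambda/(1+q\mu)$, so that $x/q=\lambda-\mu x\le1$. Take $n\ge\max\{3,1/(1-\lambda)\}$ players with perfect monitoring and actions $\{*,e,p_1,\dots,p_n\}$. The utilities are as follows.

- If everyone plays $e$, each player receives $x$.
- A player $i$ who plays $*$ receives $x/q$ if all others play $e$, receives $0$ if all others play $p_i$, and receives $1$ otherwise.
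- All other utilities are $0$.

Thus $\mathrm{OPT}=n$. Let $a^*=(*,\dots,*)$. At the profile $(e,\dots,e)$ the smoothness inequality holds with equality. At any other profile, at most one player $i$ faces opponents who all play $e$ or all play $p_i$, because $n\ge3$. Hence $\sum_iu_i(*,a_{-i})\ge n-1\ge\lambda n$, and the game is $(\lambda,\mu)$-smooth.

Let each player choose $e$ until another player departs from it. From then on she plays $p_i$ forever, where $i$ is the least index among the others who departed first. This profile is a fixed point of $\theta$. Obedience is worth $x$, and a departure is worth at most $q\cdot x/q=x$. The point mass on this profile is therefore a stationary equilibrium, and its welfare is $x\cdot\mathrm{OPT}$. ∎
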